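# Lifetimes of Stable States in Finite Neuron Ensembles with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a stable firing state survives in Hasegawa's rate-code model of $N$ neurons, when the noise is purely multiplicative and the gain is smooth, bounded and positive. Although the noise is Gaussian, the lifetime need not be exponential in $N$.

For linear relaxation and linear noise we treat any finite number of coupled populations, each with interspike-interval variability $c_v<1$. Under nondegeneracy conditions, the exit time from a linearly stable equilibrium, divided by $N^V$, converges to an exponential law whose rate we identify. The exponent $V$ is the least total cost of a set of populations able to steer the mean-field equation out of the state, each population costing $c_v^{-2}-1$. For the lower state of one bistable excitatory population the conditions always hold, and $V=c_v^{-2}-1$.

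For the same state with relaxation $-\lambda r^a$ and noise amplitude $\alpha r^b$, where $1<2b<a+1$, the logarithm of the lifetime is of order $N^\chi$, with $\chi=\min\{1,\max(a+1-2b,\,2a-2b)\}$. In the log-normal-like model it is asymptotic to $(\lambda/\alpha^2)\ln^2N$. Whenever these one-population lifetimes are subexponential, the stationary ensemble selects the upper state.

## 1 Introduction

A population rate can store information only as long as the population remains in the state in which it was placed. In the Wilson-Cowan description [1] a stable state lasts forever. A finite ensemble leaves it eventually, and the growth of the lifetime with the number $N$ of neurons measures the robustness of the rate code.

Hasegawa [2] introduced a rate model with multiplicative noise in order to study finite ensembles with realistic variability. According to the choice of relaxation and noise, it yields gamma, log-normal-like or inverse-Gaussian-like distributions of the interspike interval (ISI). He analyzed its dynamics by the augmented moment method (AMM), which follows means and variances. That method is limited to weak noise, and it does not describe transitions between states.

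For mean-field systems one expects a lifetime of the Arrhenius form $e^{cN}$, following Dawson and Gärtner [3]. Such laws have been obtained for neural models [4,5], for gradient diffusions [6] and for diffusions on the circle [7]. Chan-ashing and Cormier [8] recently proved that linear stability implies exponentially long confinement, for additive noise and bounded smooth interactions.

In this paper we find the lifetimes in Hasegawa's model, without additive noise and with a bounded positive gain. For the lower state of a bistable excitatory population, his three ISI distributions give three different laws:

| ISI distribution | Lifetime |
|---|---|
| gamma, with coefficient of variation $c_v<1$ | $N^{1/c_v^2-1}$ times an exponential variable |
| log-normal-like | $\exp[(\lambda/\alpha^2+o(1))\ln^2N]$ |
| inverse-Gaussian-like | between $e^{cN}$ and $e^{CN}$ |

Theorem 1 extends the first line to equilibria of networks of several populations, under nondegeneracy conditions but without monotonicity or gradient structure. An escape is caused by nearly simultaneous bursts of a few neurons, one from each population of a cheapest controlling set. Theorem 2 contains the other two lines, and gives the exponent $\chi$ throughout the range $1<2b<a+1$.

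Several ideas come from earlier work.

1. Multiplicative noise generates power tails [9]. Their effect on the collective noise of a finite mean-field system was discussed heuristically in Ref. [10].
2. A large sum of subexponential variables is due to one term [11]. For finite-dimensional systems forced by heavy-tailed noise, this gives polynomial exit times [12]. Wang and Rhee [13] treated exits that need several jumps, and jumps in different components appear in Ref. [14].
3. Large excursions of a single affine recursion or diffusion, and the deviations that they cause, were studied in Refs. [15–17].

In our problem no heavy-tailed input is supplied, and the dimension grows with $N$. The role of a jump is played by a continuous excursion, whose shape matters and whose amplitude depends on the past activity of the network.

Section 2 states and proves the results. Examples with several populations are given in Sec. 3, and Sec. 4 summarizes the results and their limits.

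## 2 Lifetime of neuron ensembles

### 2.1 Rate-code model

For one population, the rates $r_1,\dots,r_N>0$ obey the Stratonovich equations

$$dr_i=[F(r_i)+H(R^{(i)})]\,dt+\alpha G(r_i)\circ dW_i,\qquad R^{(i)}=\frac1{N-1}\sum_{k\ne i}r_k. \tag{1}$$

The $W_i$ are independent Brownian motions, and $R=N^{-1}\sum_i r_i$ is the global rate. This is the model of Ref. [2] without additive noise, with the coupling strength and a constant input absorbed in $H$. We take $H$ positive, bounded and $C^1$, with $H'$ positive and bounded. We call $h_i=H(R^{(i)})$ the *drive* of neuron $i$. With $\lambda,\alpha>0$, we consider three cases.

**Case I.** $F(x)=-\lambda x$ and $G(x)=x$, with $\kappa=2\lambda/\alpha^2>1$.

**Case II.** $F(x)=-\lambda x^a$ and $G(x)=x^b$, with $1<2b<a+1$.

**Case III.** $F(x)=-\lambda\ln x$ and $G(x)=x^{1/2}$.

A neuron with constant drive $h>0$ is an ergodic diffusion for which $0$ is an entrance boundary. Its stationary density is

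$$\pi_h(u)\propto \frac1{G(u)}\exp\int_1^u\frac{2[F(v)+h]}{\alpha^2G(v)^2}\,dv, \tag{2}$$

with mean $m(h)$. Its passage times satisfy the classical identity [18]

$$E_1T_u+E_uT_1=\int_1^u\frac{2\,dv}{\alpha^2G(v)^2\pi_h(v)}\qquad(u>1). \tag{3}$$

In the coordinate $\int dr/G(r)$ the noise is additive. Hence, for a fixed noise path, a rate increases with its initial value and with its drive. We refer to this as *comparison*.

In Case I, $\pi_h$ is the law of $2h/(\alpha^2\Gamma_\kappa)$, where $\Gamma_\kappa$ is a standard gamma variable of shape $\kappa$. The ISI $1/r$ is then gamma distributed with $c_v^2=1/\kappa$. Also $m(h)=h/\ell$, where $\ell=\lambda-\alpha^2/2$. Case II with $(a,b)=(2,1)$ gives the inverse-Gaussian-like ISI, and Case III gives the log-normal-like one [2].

The population is *bistable* if

$$g(\mu)=\mu-m(H(\mu)) \tag{4}$$

has exactly three zeros $\mu_-<\mu_0<\mu_+$, all simple. In that case we fix a level $\bar\mu\in(\mu_0,\mu_+)$.

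Below, $c$ and $C$ are positive constants independent of $N$, and vectors carry the maximum norm. "With high probability" means with probability tending to one as $N\to\infty$.

### 2.2 Linear relaxation

#### 2.2.1 The exit law

We take $d$ populations of Case I, each with $N$ neurons. A neuron $j$ of population $p$ obeys

$$dr_j=[-\lambda_pr_j+h_j]\,dt+\alpha_pr_j\circ dW_j,\qquad h_j=H_p(R^{(j)}). \tag{5}$$

The $q$th component of $R^{(j)}$ is $(N-1)^{-1}\sum r_k$, summed over the neurons $k\ne j$ of population $q$. The gains $H_p:\mathbb R^d\to(0,\infty)$ are arbitrary bounded $C^1$ functions with bounded gradients. We assume $\kappa_p=2\lambda_p/\alpha_p^2>1$ and put $\ell_p=\lambda_p-\alpha_p^2/2$.

The mean-field equation, with a control $z(t)\ge0$ and an error $e(t)$, is

$$\dot x_p=-\ell_px_p+H_p(x+z)+e_p. \tag{6}$$

Let $x^*$ be an equilibrium for $z=e=0$ whose eigenvalues have negative real parts. Let $\mathcal O$ be its basin, and put $h_p^*=H_p(x^*)$. The initial rates are independent, with densities $\pi_{h_p^*}$.

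A burst of one neuron can displace the global rate briefly without changing the state of the network. We therefore follow the *activity* $X$, which is the filtered mean drive:

$$\dot X_p=-\ell_pX_p+\frac1N\sum_{j\in p}h_j,\qquad X(0)=x^*. \tag{7}$$

Lemma 3 will show that $X$ is close to the vector of global rates outside bursts. For an open set $D\ni x^*$, let $\tau$ be the first time at which $X\notin D$.

**The exponent.** A set $A$ of populations is *safe* if there are $\eta>0$ and a compact set $\mathcal C\subset D\cap\mathcal O$ containing every solution of Eq. (6) with

$$|x(0)-x^*|\le\eta,\qquad |e|\le\eta,\qquad z_q\le\eta\ \text{ for }q\notin A.$$

The controls $z_p\geq0$ with $p\in A$ are unrestricted. The empty set is safe. We assume that some set is unsafe, and define

$$V=\min_{A\text{ unsafe}}\ \sum_{p\in A}(\kappa_p-1). \tag{8}$$

The minimizing sets are called *critical*.

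**The prefactor.** The *burst measure* $\mathbf n_p$ is a $\sigma$-finite measure on positive continuous paths $z(t)$, $t\in\mathbb R$. For each $y>0$, the first passage time $\sigma_y$ to $y$ has intensity $J_py^{-\kappa_p}dt$, and

$$z(\sigma_y+t)=y\,e^{\alpha_pW(t)-\lambda_pt}\quad(t\ge0),\qquad J_p=\frac{\lambda_p[(\kappa_p-1)x_p^*]^{\kappa_p}}{\Gamma(\kappa_p)}. \tag{9}$$

Here $W$ is a Brownian motion independent of the past. Before $\sigma_y$, the path $\ln z$ is a Brownian motion of variance $\alpha_p^2$ and drift $+\lambda_p$, coming up from $-\infty$.

These prescriptions agree for different $y$. Indeed, the process in Eq. (9) reaches $y'>y$ with probability $(y/y')^{\kappa_p}$, and conditioned on doing so it has drift $+\lambda_p$ until then. The measure is invariant under time shifts, and its image under $z\mapsto\rho z$ is $\rho^{\kappa_p}\mathbf n_p$. Almost every path satisfies $\ln z(t)\sim-\lambda_p|t|$ as $t\to\pm\infty$.

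Put $\mathbf n_A=\bigotimes_{p\in A}\mathbf n_p$, with $z_q=0$ for $q\notin A$. Let $x^z$ solve Eq. (6) with $e=0$ and $x^z(-\infty)=x^*$. We define

$$K=\sum_{A\text{ critical}}\mathbf n_A\bigl(x^z\text{ first leaves }D\text{ during }[0,1)\bigr). \tag{10}$$

The nondegeneracy condition is as follows.

**(N)** For each critical $A$ and $\mathbf n_A$-almost every $z$, either $x^z$ leaves $\overline D$, or it stays in $D$ and returns to $x^*$ as $t\to\infty$.

**Theorem 1.** *The constant $K$ is finite. Under (N), for every $t>0$,*

$$P(\tau>tN^V)\longrightarrow e^{-Kt}. \tag{11}$$

*Moreover, $K>0$ if some continuous control $z\geq0$, supported on a critical set, steers Eq. (6) with $e=0$ from $x^*$ to the outside of $\overline D$.*

**Corollary.** *Take one bistable population in Case I, with $x^*=\mu_-$ and $D=(-\infty,\bar\mu)$. Then (N) holds, $V=\kappa-1$ and $0<K<\infty$. The global rate satisfies*

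$$\mathrm{Law}\,R(tN^{\kappa-1})\longrightarrow e^{-Kt}\delta_{\mu_-}+(1-e^{-Kt})\delta_{\mu_+}. \tag{12}$$

*Along any $C^1$-convergent sequence of bistable gains for which $\Delta=\mu_0-\mu_-\to0$,*

$$K\sim\frac{\lambda}{\Gamma(\kappa)\Gamma(\kappa+1)}\left[\frac{(\kappa-1)^2\mu_-}{\Delta}\right]^\kappa. \tag{13}$$

The proofs occupy Secs. 2.2.2–2.2.7.

#### 2.2.2 The controlled equation

Fix $\eta$ and $\mathcal C$ that work for all safe sets. After decreasing $\eta$, a quadratic Lyapunov function at $x^*$ gives

$$|x(t)-\tilde x(t)|\le C_0\Bigl[e^{-ct}|x(0)-\tilde x(0)|+\sup_{[0,t]}|z-\tilde z|+\sup_{[0,t]}|e-\tilde e|\Bigr]. \tag{14}$$

This holds for any two solutions that start within $\eta$ of $x^*$ and have controls and errors bounded by $\eta$. In particular, $x^z$ exists and is unique.

Attraction to $x^*$ is uniform on $\mathcal C$. Gronwall's inequality and Eq. (14) therefore give $\eta_1\le\eta$ and $T_0$ with the following *relaxation property*: a solution starting in $\mathcal C$ is within $\eta$ of $x^*$ from time $T_0$ on, for as long as $|z|,|e|\le\eta_1$.

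Put $B=\max_p(\sup H_p/h_p^*)$ and $\eta_2=\eta_1/(4B)$. Let $\zeta\ge0$ be a path supported on a critical set $A$ and vanishing at $\pm\infty$. Let $I_p$ be the convex hull of $\{t:\zeta_p(t)\ge\eta_2\}$. We call $\zeta$ *linked* if every $I_p$ with $p\in A$ is nonempty and $\bigcup_p(I_p+[0,T_0])$ is connected. The left endpoint of this union is its *onset* $t_0$.

**Lemma 1.**

(a) *Suppose that $\zeta$ is not linked. A solution of Eq. (6) that starts within $\eta$ of $x^*$, with $|e|\le\eta_1$ and $z\le2B\zeta+\eta_1/2$, stays in $\mathcal C$.*

(b) *The linked paths with $t_0\in[0,1)$ have finite $\mathbf n_A$-measure.*

*Proof.* (a) Each component of the union involves a proper subset of $A$, which is safe because it costs less than $V$. The other controls are at most $\eta_1$, so the solution stays in $\mathcal C$ until the next component begins. All controls are at most $\eta_1$ during the last $T_0$ time units of a component. The next component is therefore entered within $\eta$ of $x^*$, and we can repeat the argument.

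(b) The left endpoint of $I_p$ has intensity $J_p\eta_2^{-\kappa_p}dt$. The length $|I_p|$ is independent of it. This length has an exponential tail, being a last passage time of a Brownian motion with negative drift. For a linked path, all left endpoints lie within $\sum_p|I_p|+dT_0$ of $t_0$. The measure is thus at most $C\,E(1+dT_0+\sum_p|I_p|)^{d}<\infty$. ∎

Let $t_0$ and $t_1$ be two times that are finite on a shift-invariant set of paths and move with time shifts. Splitting according to their integer parts shows that $\{t_0\in[0,1)\}$ and $\{t_1\in[0,1)\}$ have equal measure within that set. By Lemma 1(a), only linked paths contribute to Eq. (10). We may therefore replace the exit time there by the onset, and Lemma 1(b) gives $K<\infty$.

Suppose next that a control on a critical set steers the solution outside $\overline D$. Approximate it in $L^1$ by a continuous control whose components on that set are positive and start at a small level $y$. By the support theorem for Brownian motion, a set of bursts of positive measure stays uniformly close to this control and is below $2y$ beforehand. By Eq. (14) and Gronwall's inequality, these bursts cause an exit. Hence $K>0$.

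#### 2.2.3 Launches of single neurons

Extend the $W_j$ to negative times, and set $h_j=h_p^*$ there. With $\Phi_j(s,t)=\exp\{\alpha_p[W_j(t)-W_j(s)]-\lambda_p(t-s)\}$, we may write

$$r_j(t)=\int_{-\infty}^t\Phi_j(s,t)h_j(s)\,ds\le BY_j(t),\qquad Y_j(t)=h_p^*\int_{-\infty}^t\Phi_j(s,t)\,ds. \tag{15}$$

The $Y_j$ are independent stationary neurons with constant drive. Their generator satisfies $\mathcal L(u+1/u)\le C-c(u+1/u)$. By the drift criterion of Ref. [19], each $Y_j$ is $\beta$-mixing at an exponential rate, and its waiting time to visit $1$ has an exponential tail.

Fix $\bar t>0$ and a small $\varepsilon>0$, and put

$$y=N^{-\varepsilon},\qquad L=\ln^2N,\qquad \delta=1/\ln N,\qquad \omega=\ln\ln\ln N.$$

We work on the horizon $[-L^3,\bar tN^V]$.

A *launch* of neuron $j$ is a first passage of $Y_j$ to $yN$ after a visit to $1$. Its *cost* is $\kappa_p-1$. The neuron is *active* for a time $L$ after each launch. A *tuple* consists of one launch from each population of a critical set.

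The launches of a neuron form a stationary renewal process. Since $\pi_{h_p^*}(u)\sim(J_p/\lambda_p)u^{-\kappa_p-1}$, Eq. (3) gives their rate as

$$\nu_p=(1+o(1))J_p(yN)^{-\kappa_p}. \tag{16}$$

**Lemma 2.** *If $\varepsilon$ is small enough, the following hold on the horizon with high probability.*

(a) *Every $Y_j$ visits $1$ in every interval of length $L$, and $\Phi_j(t-L,t)Y_j(t-L)\le1$.*

(b) *The launches in any interval of length $L^3$ have total cost at most $V$. There are none in $[-L^3,L^3]$.*

(c) *If a tuple lies in an interval of length $L^3$, then each of its launches $(j,\sigma)$ satisfies $h_p^*\int_\sigma^t\Phi_j(s,t)\,ds\le yN$ for $\sigma\le t\le\sigma+L$.*

*Proof.* (a) The failure probability is at most $Ce^{-cL}$ per neuron and per unit time. For the second assertion, use a Gaussian bound for the event $\Phi_j(t-L,t)>e^{-\lambda_pL/2}$, and Markov's inequality for $\sup_{[0,1]}Y_j$, which is integrable.

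(b) We drop the indices. Itô's formula gives

$$dY^\kappa=\kappa h^*Y^{\kappa-1}dt+\kappa\alpha Y^\kappa dW.$$

When $Y(0)\le1$, the moment $EY^{\kappa-1}$ is bounded in time, because $E\Phi^{\kappa-1}\le1$ and the stationary moment is finite. Optional stopping yields

$$P\Bigl(\sup_{[0,t]}Y\ge u\Bigr)\le C(1+t)u^{-\kappa}\qquad\text{if }Y(0)\le1. \tag{17}$$

Consider a window of length $2L^3$. By Eqs. (16) and (17) and the strong Markov property, a neuron launches at least $k$ times in it with probability at most $[CL^3(yN)^{-\kappa}]^k$. By independence, population $p$ launches at least $k$ times with probability at most

$$\bigl[CNL^3(yN)^{-\kappa_p}\bigr]^k. \tag{18}$$

If the total cost exceeds $V$, some subcollection has cost in $(V,V+\max_p\kappa_p]$. There are finitely many possible costs in this range. Hence, for small $\varepsilon$,

$$P(\text{cost in the window}>V)\le N^{-V-c}. \tag{19}$$

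A union bound proves the first assertion. Equation (18) with $k=1$ proves the second.

(c) The integral is a neuron started from $0$ at time $\sigma$. By Eqs. (16) and (17), the expected number of failures is at most

$$N^{\varepsilon\sum_p\kappa_p-(1-\varepsilon)\min_p\kappa_p+o(1)},$$

which tends to zero for small $\varepsilon$. ∎

On this event, inactive neurons satisfy $r_j\le ByN$, and the number of active neurons is bounded by a constant.

#### 2.2.4 Reduction to the controlled equation

**Lemma 3.** *With high probability there is a control $z^N\ge0$ with the following properties on $[0,\bar tN^V]$.*

(a) *$X$ solves Eq. (6) with $z=z^N$ and $|e|\le\delta$.*

(b) *Inactive neurons satisfy $|h_j-H_p(X+z^N)|\le\delta$.*

(c) *$z_p^N=(N-1)^{-1}\sum r_j+O(y)$, summed over the active neurons of population $p$. If there are none, then $z_p^N=0$ and the global rate of the population is within $\delta$ of $X_p$.*

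*Proof.* Let $\phi_0$ be smooth, concave and nondecreasing, equal to $u$ on $[0,1]$ and constant on $[2,\infty)$. Put $\phi(r)=ByN\,\phi_0(r/(ByN))$ and

$$\hat R_p=\frac1N\sum_{j\in p}\phi(r_j),\qquad z_p^N=\frac1{N-1}\sum_{j\in p}[r_j-\phi(r_j)].$$

The Itô drift of $\phi(r_j)$ is $-\ell_p\phi(r_j)+h_j$, up to an error $O(yN)$ that is present only when $r_j>ByN$. On the event of Lemma 2, therefore,

$$d(\hat R_p-X_p)=[-\ell_p(\hat R_p-X_p)+O(y)]\,dt+dM_p,$$

where $M_p$ is a martingale. Concavity gives $r\phi'(r)\le\phi(r)$, and hence $d\langle M_p\rangle\le Cy\hat R_p\,dt$.

Stop $M_p$ when $\hat R_p\geq X_p+1$, and note that $X$ is bounded. By the exponential martingale inequality, the stopped martingale oscillates by more than $y^{1/3}$ on a given unit interval with probability at most $C\exp(-cy^{-1/3})$. At time $0$, independence gives

$$E|\hat R_p(0)-x_p^*|\le Cy^{1/2}+C(yN)^{1-\kappa_p}.$$

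Variation of constants now shows that $\sup|\hat R_p-X_p|=o(\delta)$ with high probability. In particular, the stopping does not occur.

For inactive $j$ we have $R^{(j)}=\hat R+z^N+O(y)$. This proves (b), with error $o(\delta)$. Active neurons contribute $O(1/N)$ to Eq. (7), which gives (a). Statement (c) follows from the definitions. ∎

#### 2.2.5 The outcome of a cluster

We group the launches into *clusters*, which are maximal chains with consecutive gaps at most $4L$. On the event of Lemma 2, each cluster costs at most $V$. Thus either its set of populations is safe, or the cluster is a tuple.

To a tuple with launches $(j_p,\sigma_p)$ we attach the path

$$\zeta_p(t)=y\,\Phi_{j_p}(\sigma_p,t)\,\mathbf 1\{\sigma_p\le t\le\sigma_p+L\}. \tag{20}$$

This path depends only on the noise. By Lemma 2(b), a tuple whose path is linked is a whole cluster.

A linked path is *regular* if $\sup|\zeta|\le\omega$, and $|\zeta|\le\delta$ up to the last launch. We single out two classes of regular paths.

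- The *exiting* paths are those for which $\mathrm{dist}(x^\zeta,D)>1/\omega$ somewhere in $[t_0,t_0+\omega]$.
- The *returning* paths are those for which $\mathrm{dist}(x^\zeta,D^c)>1/\omega$ throughout that interval, $|x^\zeta(t_0+\omega)-x^*|<\eta/2$, and $|\zeta|<\eta_2$ afterwards.

We say that the network is *ready* at time $t$ if $|X-x^*|\le2C_0\delta$ on $[t-L,t]$. By Eq. (14), it is ready when the first cluster begins.

**Lemma 4.** *Work on the events of Lemmas 2 and 3, with $N$ large. Suppose that the network is ready when a cluster begins.*

(a) *If the cluster is an exiting tuple, then $X$ first leaves $D$ during $[t_0,t_0+\omega]$.*

(b) *If its set of populations is safe, or it is an unlinked or returning tuple, then $X$ stays in $D$. The network is then ready from $4L$ after the last launch until the next cluster begins.*

*Proof.* For a safe set, $X$ stays in $\mathcal C$ by Lemma 3. For a tuple, Eq. (15) and Lemmas 2(c) and 3(c) give

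$$z_p^N=\frac{r_{j_p}(\sigma_p)}{y(N-1)}\,\zeta_p+O(y)\le2B\zeta_p+O(y). \tag{21}$$

If the tuple is not linked, then $X$ stays in $\mathcal C$ by Lemma 1(a).

Suppose that the tuple is regular. Up to its last launch we have $z^N=O(\delta)$, so $X=x^*+O(\delta)$ by Eq. (14). Neuron $j_p$ is inactive on $[\sigma_p-L,\sigma_p)$, and its drive there is therefore $h_p^*+O(\delta)$. Splitting the integrals in Eq. (15) at $\sigma_p-L$ and using Lemma 2(a), we obtain

$$r_{j_p}(\sigma_p)=yN(1+O(\delta)).$$

Equation (21) then gives $|z^N-\zeta|\le C\delta\omega$. We apply Eq. (14) up to $t_0$ and Gronwall's inequality afterwards. From the start of the cluster until $t_0+\omega$, this gives

$$|X-x^\zeta|\le C\delta e^{C\omega}=o(1/\omega). \tag{22}$$

Before $t_0$ the control is at most $\eta_1$, so $X\in\mathcal C$. This proves (a). For a returning tuple, Eq. (22) keeps $X$ in $D$ and brings it within $\eta$ of $x^*$, after which it stays in $\mathcal C$.

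In every case of (b), the control vanishes once a time $L$ has passed since the last launch. The relaxation property and Eq. (14) then restore readiness, because $e^{-cL}=o(\delta)$. ∎

#### 2.2.6 Poisson limit

For a burst $z$, let $z^{[N]}$ be obtained by keeping each component only for a time $L$ after it first reaches $y$. Equation (16), the strong Markov property and the independence of the populations give

$$E\sum_{\text{tuples on }A}\Psi(\zeta)=(1+o(1))\,N^{-V}\int\Psi(z^{[N]})\,\mathbf n_A(dz). \tag{23}$$

This holds uniformly over functions $\Psi\ge0$ supported on linked paths. If $z^{[N]}$ is linked, then so is $z$, with the same onset. Lemma 1(b) therefore permits dominated convergence on $\{t_0\in[0,1)\}$.

Fix a typical linked $z$. Since $\ln z_p(t)\sim-\lambda_p|t|$, we have $|z^{[N]}-z|\le y$ for large $N$. The launches occur before time $-c\ln N$, whereas the level $\delta$ is first reached after time $-C\ln\ln N$. Hence $z^{[N]}$ is eventually regular. As in Eq. (22), $x^{z^{[N]}}$ is within $o(1/\omega)$ of $x^z$ up to $t_0+\omega$. By (N), $z^{[N]}$ is eventually exiting if $x^z$ leaves $D$, and eventually returning otherwise.

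Equation (23) now has two consequences.

1. Linked tuples that are neither exiting nor returning have intensity $o(N^{-V})$. With high probability none occurs on the horizon.
2. The onsets of exiting tuples form a stationary point process $\Xi$ of intensity $(K+o(1))N^{-V}$.

Apply Lemma 4 to the successive clusters. With high probability, on the horizon, $\tau$ lies within $\omega$ of the first positive point of $\Xi$. It remains to find the law of this point.

For $t<\bar t$, divide $[0,tN^V]$ into blocks of length $L^2$, separated by gaps of length $L^{3/2}$. The expected number of points in the gaps tends to zero.

Let $n$ be the number of points in a block. Two distinct tuples together cost more than $V$, so $P(n\ge2)\le N^{-V-c}$ by Eq. (19). All moments of $n$ are bounded, by Eq. (18). Hölder's inequality gives $E[n;n\ge2]=o(N^{-V})$, and hence

$$P(n\ge1)=(K+o(1))L^2N^{-V}.$$

By the proof of Lemma 2(a), $n$ is determined by the paths $Y_j$ within distance $CL$ of the block, except on an event of probability $CNe^{-cL}$. The joint $\beta$-mixing coefficient across a gap is at most $CN\exp(-cL^{3/2})$. Both errors are smaller than every power of $1/N$. Therefore

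$$P(\Xi\cap[0,tN^V]=\emptyset)=\bigl[1-(K+o(1))L^2N^{-V}\bigr]^{(t+o(1))N^V/L^2}+o(1)\longrightarrow e^{-Kt}.$$

This completes the proof of Theorem 1. ∎

#### 2.2.7 One population

We now prove the Corollary. Put $f(x)=-\ell x+H(x)$. A large constant control drives $x$ above $\bar\mu$, so $V=\kappa-1$ and $K>0$.

*Condition (N).* Since $z\to0$, the scalar solution $x^z$ converges to a zero of $f$. If it reaches $\mu_0$ in finite time, it converges to $\mu_+$. Thus (N) can fail only when $x^z\to\mu_0$.

For a given $z$, at most one multiple $\rho z$ has this property. Indeed, $x^{\rho z}$ increases strictly with $\rho$. The difference $w>0$ of two such solutions would satisfy $\dot w\ge(f'(\mu_0)+o(1))w$. This is incompatible with $w\to0$, because $f'(\mu_0)>0$. Integrating over $\rho\in[1,2]$ and using the scaling of $\mathbf n$, we find that the exceptional set is null.

*Equation (12).* With high probability there is no launch during the time $4L$ preceding $tN^V$. Then $R=X+o(1)$ at time $tN^V$. If $\tau$ has not occurred, the network is ready, so $X=\mu_-+o(1)$. If $\tau$ has occurred, then $X$ has stayed at or above $\bar\mu$, since $z^N\ge0$ and $f(\bar\mu)>0$. It has then relaxed to $\mu_++o(1)$ during the quiet interval.

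*Equation (13).* We count paths per unit time by the position of their maximum. By scaling, $K=\Delta^{-\kappa}\mathbf n(x^{\Delta z}\text{ reaches }\mu_0)$. For fixed $z$, put $u=(x^{\Delta z}-\mu_-)/\Delta\geq0$. While $u\le1$,

$$\dot u=f(x^{\Delta z})/\Delta+(\ell+o(1))z.$$

The first term is nonpositive and tends to zero uniformly. For small $\Delta$, therefore, $u$ reaches $1$ if $\ell\int z>1$, and does not if $\ell\int z<1$. For every $\Delta$, reaching $1$ requires $\sup H'\int z\ge1$.

By Eq. (15), $\int_0^\infty e^{\alpha W-\lambda t}dt$ has the law of $2/(\alpha^2\Gamma_\kappa)$, which is Dufresne's identity [20]. Letting $y\to0$ in Eq. (9) gives, per unit time,

$$\mathbf n\Bigl(\int z>v\Bigr)=\frac{J}{\Gamma(\kappa+1)}\Bigl(\frac2{\alpha^2v}\Bigr)^\kappa.$$

Dominated convergence, with $v=1/\ell$ and $2\ell/\alpha^2=\kappa-1$, proves Eq. (13). ∎

### 2.3 Nonlinear relaxation and noise

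#### 2.3.1 Classification of lifetimes

We return to Eq. (1) for a bistable population, with independent initial rates of density $\pi_{H(\mu_-)}$. The mean no longer obeys a closed equation. We therefore define the lifetime directly by

$$\hat\tau=\inf\{t\ge0:\ R\ge\bar\mu\text{ throughout }[t,t+1]\}.$$

Put $z_c=\max_{[\mu_-,\mu_0]}g$. This is the additional constant input at which the lower state disappears. By Eq. (2), $\ln\pi_h(u)\sim-U(u)$ as $u\to\infty$, where

$$U(u)=\frac{2\lambda u^\theta}{\alpha^2\theta},\ \ \theta=a+1-2b\quad\text{(Case II)},\qquad U(u)=\frac{\lambda}{\alpha^2}\ln^2(u+\mathrm e)\quad\text{(Case III)}. \tag{24}$$

**Theorem 2.**

(a) *In Case II, with high probability, $cN^\chi\le\ln\hat\tau\le CN^\chi$, where*

$$\chi=\min\{1,\ \max(a+1-2b,\ 2a-2b)\}. \tag{25}$$

(b) *In Case II with $a<1$, and in Case III, $\ln\hat\tau/U(z_cN)\to1$ in probability.*

(c) *In Cases I and III, and in Case II with $\chi<1$, any sequence of stationary laws of Eq. (1) satisfies $P(R\ge\bar\mu)\to1$, for every $\bar\mu\in(\mu_0,\mu_+)$.*

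Within Case II, the lifetime is thus exponential in $N$ exactly when $b\le\max(a/2,\,a-1/2)$.

For the proof, put $h_0=H(0)$ and $\bar h=\sup H$. By comparison, we may arrange that $\underline Y_i\le r_i\le\overline Y_i$. Here $\underline Y_i$ and $\overline Y_i$ are stationary neurons with drives $h_0$ and $\bar h$, independent for different $i$. On a bounded interval of negative times, we continue $r_i$ as a stationary neuron with drive $H(\mu_-)$.

#### 2.3.2 Lower bounds

The next lemma shows that a switch requires the largest rates to supply an input of nearly $z_c$ for a time bounded away from zero. We write $|\cdot|$ for Lebesgue measure.

**Lemma 5.** *Fix $0<z<z_c$. There is $\delta_1>0$ with the following property. For any $Q>0$, put*

$$\xi_i=(\overline Y_i-Q)_+,\qquad \mathcal B=\Bigl\{t:\sum_i\xi_i(t)>zN\Bigr\},\qquad p_N=P(|\mathcal B\cap[0,1]|\ge\delta_1).$$

*Then $P(\hat\tau\le t)\le(t+2)(p_N+Ce^{-cN})$ for large $N$ and all $t\geq0$, with $c$ depending on $Q$.*

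*Proof.* Let $\mu_1\in(\mu_-,\mu_0)$ satisfy $g(\mu_1)=z_c$. Put $h_1=H(\mu_1)$ and $3\varepsilon=z_c-z$, so that $m(h_1)=\mu_1-z-3\varepsilon$.

For $T\ge1$ and $\delta_2<1$, start a neuron with noise $W_i$ from $\overline Y_i(s-T)$ at time $s-T$. Let $Y_i^*(s)$ be the supremum of its value at time $s$, over all drives in $[h_0,\bar h]$ that exceed $h_1$ on a set of measure at most $\delta_2$. The processes $Y_i^*\le\overline Y_i$ are stationary and independent.

For a fixed noise path, all these solutions lie in a compact subset of $(0,\infty)$. Apply Gronwall's inequality in the coordinate $\int dr/G$. It shows that, as $\delta_2\to0$, $Y_i^*(s)$ decreases to the value obtained with constant drive $h_1$. By ergodicity and domination by $\overline Y_i$, we can choose $T$ and then $\delta_2$ so that $EY_i^*\le m(h_1)+\varepsilon$. We set $\delta_1=\delta_2/(2T+4)$.

Let $\mathcal B'$ be the set of times at which $N^{-1}\sum_i\min(Y_i^*,Q)>m(h_1)+2\varepsilon$. The inequalities of Hoeffding and Markov give $P(|\mathcal B'\cap[0,1]|\ge\delta_1)\le Ce^{-cN}$. Outside $\mathcal B\cup\mathcal B'$, we have $N^{-1}\sum_iY_i^*\le\mu_1-\varepsilon$.

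Suppose that both sets have measure less than $\delta_1$ in each unit interval $[k,k+1]$ with $0\le k\le t+1$. Put $\mathcal S=\{s\ge0:R(s)>\mu_1-\varepsilon\}$. For large $N$, every drive is at most $h_1$ outside $\mathcal S$.

If $|\mathcal S\cap[s-T,s]|$ reached $\delta_2$ at a first time $s\le t+1$, we would have $r_i\le Y_i^*$ on $[0,s]$. Then $\mathcal S\cap[0,s]\subset\mathcal B\cup\mathcal B'$, and the measure would be less than $2(T+2)\delta_1=\delta_2$. This is a contradiction. Hence $\mathcal S\cap[0,t+1]$ contains no unit interval, and $\hat\tau>t$. ∎

*Lower bound in (a).* We first show that

$$E\exp\Bigl(2c_1\int_0^1\overline Y^{\,\chi}dt\Bigr)<\infty\quad\text{for some }c_1>0. \tag{26}$$

If $\chi\le\theta$, this follows from Eq. (24) and Jensen's inequality. Otherwise $\chi\le2a-2b$. In that case take a smooth function $\Lambda\ge0$ that vanishes near $0$ and equals $U/2$ for large $u$. Since $2b<a+1$, the generator $\mathcal L$ of $\overline Y$ satisfies

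$$\Omega:=\mathcal L\Lambda+\tfrac12\alpha^2G^2\Lambda'^2=-\Bigl(\frac{\lambda^2}{2\alpha^2}+o(1)\Bigr)u^{2a-2b}\qquad(u\to\infty).$$

The process $\exp[\Lambda(\overline Y(t))-\int_0^t\Omega(\overline Y)]$ is a positive local martingale, and $e^{\Lambda}$ is integrable under $\pi_{\bar h}$. This proves Eq. (26).

Put $\psi(u)=N^\chi\min(u/N,1)$ and $Z_i=\int_0^1\psi(\xi_i)\,dt$. We have both $\psi(u)\le u^\chi$ and $\psi(u)\le N^{\chi-1}u$. By Eq. (26) and the Cauchy-Schwarz inequality,

$$Ee^{c_1Z_i}\le1+c_1E[Z_ie^{c_1Z_i}]\le1+CN^{\chi-1}\|\xi_i\|_2,$$

with $C$ independent of $Q$. On $\mathcal B$ we have $\sum_i\psi(\xi_i)\ge N^\chi\min(z,1)$. Therefore

$$p_N\le\exp\bigl\{-N^\chi[c_1\delta_1\min(z,1)-C\|\xi_1\|_2]\bigr\}.$$

The bracket is positive for large $Q$, and Lemma 5 gives the lower bound.

*Lower bound in (b).* Here $U$ is increasing, concave and $o(u)$. For small $\varepsilon>0$, it follows that

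$$\psi(u):=(1-\varepsilon)U(zN)\min\{u/(zN),1\}\le(1-\varepsilon)U(u).$$

At a fixed time, therefore,

$$Ee^{\psi(\xi_i)}\le1+\frac{U(zN)}{zN}E\bigl[\xi_ie^{(1-\varepsilon)U(\xi_i)}\bigr].$$

The last expectation tends to zero as $Q\to\infty$. For large $Q$ we get $P(0\in\mathcal B)\le e^{-(1-2\varepsilon)U(zN)}$. By Markov's inequality, $p_N$ is at most $1/\delta_1$ times this bound. We apply Lemma 5, and then let $\varepsilon\downarrow0$ and $z\uparrow z_c$.

#### 2.3.3 Upper bounds and stationary state

**Lemma 6.** *In any of the three cases, fix $z>z_c$. There are $T,\gamma>0$ with the following property. Let $S$ be a random time, determined by $\underline Y_1$, such that $\underline Y_1\ge zN$ on $[S,S+T]$. Then, with high probability, $R\ge\bar\mu$ on $[S+T,S+e^{\gamma N}]$.*

*Proof.* Condition on $\underline Y_1$ and shift $S$ to $0$. The other $\underline Y_i(0)$ are still independent with law $\pi_{h_0}$. Choose $\varepsilon>0$ with $4\varepsilon\le\min(z-z_c,-g(\bar\mu))$.

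For $i\ge2$, start a neuron $\tilde r_i$ from $\underline Y_i(0)$, with a deterministic drive $H(u(t))$. The step function $u$ rises from $0$ to $\bar\mu$ in finitely many jumps of size at most $\varepsilon$. Each value $u_k$ is held until $E\tilde r_i\ge m(H(u_k))-\varepsilon$, which happens by ergodicity. Let $T$ be a time at which this holds for the last value $\bar\mu$, which is then kept forever.

The drive is nondecreasing, and the initial law is stationary for its smallest value. By comparison, the shifted path $\tilde r_i(t+\cdot)$ is stochastically increasing in $t$. Since $g\le z_c$ on $[0,\bar\mu]$, it follows that

$$E\tilde r_i(t)\ge u(t)-z\mathbf 1\{t<T\}+2\varepsilon.$$

Replace $\tilde r_i(t)$ by $\min(Q,\inf_{[t,t+\delta_3]}\tilde r_i)$. For large $Q$ and small $\delta_3$, the inequality remains true with $3\varepsilon/2$ in place of $2\varepsilon$. By monotonicity, it suffices to check this at $t=0$ and at the finitely many jumps of the right side. Hoeffding's inequality and a union bound give, for some $\gamma>0$ and with high probability,

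$$\frac1{N-1}\sum_{k\ne1,i}\tilde r_k(t)\ge u(t)-z\mathbf 1\{t<T\}+\varepsilon\qquad(i\ge2,\ t\le e^{\gamma N}).$$

As long as $R^{(i)}\geq u$ for all $i\ge2$, comparison gives $r_i\ge\tilde r_i$. Adding the contribution of neuron $1$ then gives $R^{(i)}\ge u+\varepsilon$. Hence there is no first time at which some $R^{(i)}\le u$. For $t\ge T$ and large $N$, this implies $R\ge\bar\mu$. ∎

To produce such a time $S$, fix $z'>z$. Wait until $\underline Y_1\ge z'N$, test whether it stays above $zN$ for a time $T$, and repeat after a failure.

By Eq. (3) and the entrance property, the mean of each wait is at most $\exp[(1+o(1))U(z'N)]$ in Cases II and III. In Case I it is $O(N^\kappa)$. By comparison, each test succeeds with probability at least $q_N$, the success probability from $z'N$. We estimate $q_N$ in three situations.

1. In Case III, and in Case II with $a<1$, the drift and diffusion coefficients of $\underline Y_1/N$ tend to zero on $[z,2z']$. Hence $q_N\to1$.
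2. In Case I, $\underline Y_1/N$ dominates a geometric Brownian motion started from $z'$. Hence $q_N\ge c$.
3. In Case II with $a\ge1$, use the coordinate $v=\int_z^{\underline Y_1/N}u^{-b}du$. While $\underline Y_1/N\in[z,2z']$, it obeys
$$dv=O(N^{a-1})\,dt+\alpha N^{b-1}dW_1.$$
Without the drift, it would stay in the corresponding interval for a time $T$ with probability $q'\ge\exp[-C(1+N^{2b-2})]$. Girsanov's theorem and the Cauchy-Schwarz inequality give $q_N\ge q'^2\exp(-CN^{2a-2b})$. Since $2a-2b>\max(0,2b-2)$, we obtain $q_N\ge\exp(-CN^{2a-2b})$.

Now $ES$ is at most the mean duration of a trial divided by $q_N$. Markov's inequality and Lemma 6 prove the upper bound in (b), on letting $z'\downarrow z_c$. They also prove the upper bound in (a) when $\chi<1$.

For $\chi=1$ we use the entrance property. From any starting point, $\underline Y_i\ge\bar\mu$ throughout $[1,2]$ with probability at least some $q>0$. All neurons do this together with probability at least $q^N$. Repeated trials give $\hat\tau\le e^{CN}$ with high probability.

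It remains to prove (c). Start Eq. (1) from a stationary law, and run neurons with drive $h_0$ from the same initial values. By comparison and ergodicity, the stationary law dominates $\pi_{h_0}^{\otimes N}$. We may therefore again arrange that $r_i\ge\underline Y_i$, which is all that Lemma 6 requires. In the cases listed in (c), we have $ES\le e^{o(N)}$. Thus $R\ge\bar\mu$ at the deterministic time $e^{\gamma N/2}$ with high probability. Stationarity completes the proof of Theorem 2. ∎

## 3 Discussion

Condition (N) holds for most domains inside the basin. Let $D_s=\{\psi<s\}$ with $\psi$ continuous, where $s>\psi(x^*)$ ranges over values with $D_s\subset\mathcal O$. Failure of (N) requires $\sup_t\psi(x^z(t))=s$ on a set of positive $\mathbf n_A$-measure for some $A$. By $\sigma$-finiteness, this happens for at most countably many $s$.

Two examples show how Eq. (8) reflects the architecture. In both, population $1$ is bistable and the other populations have constant gains. We take $D$ to be a half-space bounded by a level of $x_1$ between the unstable equilibrium and the opposite stable one. The input to population $1$ is strictly monotone under $z\mapsto\rho z$, so (N) follows as in Sec. 2.2.7.

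**(a) Inhibition.** Let $H_1(x)=H(x_1-wx_2)$ with $w>0$. For the lower state, $\{2\}$ is safe and $\{1\}$ is not. For the upper state, the opposite holds. The two lifetimes are therefore of orders $N^{\kappa_1-1}$ and $N^{\kappa_2-1}$. The persistence of the active state is set by the variability of the inhibitory neurons.

**(b) Coincidence detection.** Let $H_1(x)=H(x_1+\varphi(x_2)\varphi(x_3))$, where $\varphi$ is a positive increasing sigmoid. Suppose that $-\ell_1x+H(x+I)$ is bistable for $0\le I<I_c$, and has only its upper zero for $I>I_c$. Assume also that

$$\varphi(x_p^*)\sup\varphi<I_c<(\sup\varphi)^2\qquad(p=2,3).$$

For the lower state, $\{2\}$ and $\{3\}$ are safe, while $\{1\}$ and $\{2,3\}$ are not. Hence

$$V=\min(\kappa_1-1,\ \kappa_2+\kappa_3-2).$$

When the second term is smaller, the switch is caused by two neurons bursting together, although bursts of either population alone are far more frequent.

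Equation (25) shows that the stationary tail of a neuron does not in general determine the lifetime. Reaching a rate of order $N$ has logarithmic cost of order $N^{a+1-2b}$. Holding it there for a fixed time has cost of order $N^{2a-2b}$, which dominates when $a>1$. For example, $(a,b)=(2,5/4)$ and $(1,3/4)$ both have tails of the form $\exp(-cu^{1/2})$. The first has $\chi=1$ and the second has $\chi=1/2$.

Reference [2] proposed multiplicative noise as a source of cortical variability, quoting values of $c_v$ between $0.5$ and $1$. In Case I the lifetime grows as $N^3$ at $c_v=0.5$, and its exponent tends to zero as $c_v\to1$. Within this model, high variability therefore sharply limits the gain in reliability from enlarging the ensemble. This effect is not visible in the variance of order $1/N$ given by the AMM.

## 4 Conclusion

For nondegenerate stable equilibria of rate networks with linear relaxation and linear multiplicative noise, we have found the exponent, the prefactor and the limiting law of the exit time. For one bistable excitatory population, we have found the order of the logarithmic lifetime in Cases II and III, with its exact constant when the relaxation is sublinear. We have also shown that the stationary population selects its upper state in all the subexponential cases.

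The results have the following limits.

(i) Additive noise, oscillating states and power laws outside Cases I and II are not treated.

(ii) The lifetime statements hold in distribution or in probability. We make no claim about mean lifetimes.

(iii) The escape mechanism uses rates of order $N$. The model allows these, but a real neuron has a maximal rate, so the asymptotic laws describe the model and not arbitrarily large biological ensembles.

## References

[1] H. R. Wilson and J. D. Cowan, Biophys. J. **12**, 1 (1972).

[2] H. Hasegawa, *Generalized rate-code model for neuron ensembles with finite populations*, Phys. Rev. E **75**, 051904 (2007).

[3] D. A. Dawson and J. Gärtner, Stochastics **20**, 247 (1987); Mem. Amer. Math. Soc. **78**, no. 398 (1989).

[4] P. C. Bressloff, Phys. Rev. E **82**, 051903 (2010).

[5] E. Löcherbach and P. Monmarché, Ann. Inst. H. Poincaré Probab. Statist. **58**, 343 (2022).

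[6] P. Monmarché, *Long-time propagation of chaos and exit times for metastable mean-field particle systems*, arXiv:2503.00157.

[7] S. Banerjee, *Metastability and sharp propagation-of-chaos thresholds for mean-field interacting diffusions on the circle*, arXiv:2610.08755.

[8] S. Chan-ashing and Q. Cormier, *Metastable confinement of particle systems near linearly stable McKean–Vlasov equilibria*, arXiv:2610.13655.

[9] H. Kesten, Acta Math. **131**, 207 (1973); C. M. Goldie, Ann. Appl. Probab. **1**, 126 (1991).

[10] M. A. Muñoz, F. Colaiori and C. Castellano, *Mean-field limit of systems with multiplicative noise*, arXiv:cond-mat/0506635.

[11] A. V. Nagaev, Theory Probab. Appl. **14**, 51 (1969).

[12] P. Imkeller and I. Pavlyukevich, Stochastic Process. Appl. **116**, 611 (2006).

[13] X. Wang and C.-H. Rhee, arXiv:2307.03479 and arXiv:2602.07968.

[14] J. Blanchet, R. J. A. Laeven, X. Wang and B. Zwart, arXiv:2504.01119.

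[15] J. F. Collamore and S. Mentemeier, arXiv:1608.05175.

[16] B. Chen, C.-H. Rhee and B. Zwart, arXiv:2010.10751.

[17] M. Bazhba, J. Blanchet, R. J. A. Laeven and B. Zwart, arXiv:2202.10799.

[18] S. Karlin and H. M. Taylor, *A Second Course in Stochastic Processes* (Academic Press, 1981), Chap. 15.

[19] D. Down, S. P. Meyn and R. L. Tweedie, Ann. Probab. **23**, 1671 (1995).

[20] D. Dufresne, Scand. Actuar. J. **1990**, 39 (1990).
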